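# The Price of a Finite Forecast Horizon for Ramp Metering in the Concave Cell Transmission Model, with and without Capacity Drop

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much prediction and coordination a ramp metering controller needs to keep up with the clairvoyant optimum. The freeway is a line of cells in the Cell Transmission Model, with a concave fundamental diagram, constant split ratios, bounded metering rates, finite onramp storage and a capacity drop of relative size at most $\delta\ge0$. Demand is arbitrary within the onramp flow limits, and the queue at the entrance may grow without bound.

We measure the loss by a *margin*: the fraction by which the controller's demand must be reduced for its Total Time Spent to stay within a constant factor of the optimum for the full demand. We construct a distributed controller that uses exact forecasts for $H$ steps, from fewer than $L$ cells away, and solves only convex programs. On any fixed freeway of this kind it needs a margin of $\delta+O(1/H+1/L)$. With a margin of $\delta+O(\log H/H+1/L)$, the constant factor is one.

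The terms $1/H$ and $\delta$ cannot be improved in the worst case, even by centralized, randomized controllers. A four-cell freeway without capacity drop requires a margin of order $1/H$. For $0<\delta\le1/2$, three-cell freeways with hysteresis require margins arbitrarily close to $\delta$ for every finite horizon. We also show that standard Model Predictive Control loses at most $O(\log H/H)$ cars per step of long-run throughput, provided that there is no capacity drop and jam densities cannot be exceeded.

## 1 Introduction

In the Cell Transmission Model (CTM) [2], minimizing the Total Time Spent (TTS) by ramp metering is a convex problem if the fundamental diagram is concave and monotonic [3, 4]. Solving it requires the demand at every onramp for the whole day. Practical controllers use much less. Alinea [5] uses local measurements only, and Model Predictive Control (MPC) uses a short forecast [6].

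Schmitt, Ramesh and Lygeros [1] gave an explanation of why little information can be enough. They proved that a local, non-predictive controller minimizes TTS in the monotonic CTM as long as the constant bounds on the metering rates do not interfere. Their examples show that prediction helps once these bounds are active. They asked for a-priori bounds on suboptimality, and doubted that tight bounds could be found in the presence of a capacity drop.

Later guarantees for predictive freeway control concern the worst-case cost over an uncertainty set [7], stability under incomplete measurements [8], and the horizon needed to decongest a two-cell freeway under persistent demand [9]. They do not compare a controller with the optimum for each demand profile. Such comparisons are known in online convex optimization. A forecast of $H$ steps gives a cost ratio of $1+O(1/H)$ when decisions can be changed at a bounded price [10]. Under strong convexity, the loss decays exponentially in the horizon and the communication radius [11]. Neither result covers ramp metering. Here the cost is linear, the constraints are hard, and throughput lost during a rush hour is paid for until the rush hour ends.

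Indeed, we show that no finite horizon guarantees a bounded TTS ratio at equal demand. We therefore let the clairvoyant controller serve slightly more traffic, as in resource augmentation [12, 13], and ask how much more is needed. Let $\mu^*(H)$ be the infimum of the margins at which a controller with horizon $H$ has a bounded ratio. Our results are as follows.

- For every concave freeway with capacity drop at most $\delta$, we have $\mu^*(H)\le\delta+O(1/H)$. Restricting communication to $L$ cells adds $O(1/L)$. The constants are explicit and do not depend on the demand or on the duration of congestion (Theorem 1).
- Without capacity drop, and if jam densities cannot be exceeded, standard MPC falls behind any other policy at a long-run rate of at most $O(\log H/H)$ cars per step. This needs neither concavity nor terminal conditions (Theorem 2).
- There is a concave freeway without capacity drop on which $\mu^*(H)=\Theta(1/H)$ (Theorem 3).
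- For $0\le\mu<\delta\le1/2$, there is a concave freeway with a hysteretic capacity drop $\delta$ on which $\mu^*(H)\ge\mu$ for all $H$ (Theorem 4).

The controller averages the solutions of overlapping local problems. This idea comes from Averaging Fixed Horizon Control [10] and from shifting and averaging methods in approximation and distributed algorithms [14, 15]. The monotonicity argument that makes mainline control unnecessary is due to [1]. The main new step is that a plan which minimizes TTS over a short window also nearly maximizes throughput (Lemmas 2–4). This is what allows overload of unlimited duration.

Section 2 defines the model and Section 3 the controller. Section 4 proves the guarantees, Section 5 proves the lower bounds, and Section 6 concludes.

We write $y_+=\max\{y,0\}$ and $\bar\beta_{(j,k)}=\prod_{i=j}^k\bar\beta_i$. Empty products equal one, and vector inequalities are componentwise.

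## 2 Problem formulation

We use the model of [1], with the sampling interval as the unit of time. Cell $k\in\{1,\dots,n\}$ holds $x_k$ cars and its onramp holds $q_k$ cars. A fraction $\bar\beta_k\in(0,1]$ of the cars leaving cell $k$ stays on the mainline. Starting from an empty freeway,
$$
x_k(t+1)=x_k(t)+\phi_{k-1}(t)+r_k(t)-\phi_k(t)/\bar\beta_k,\qquad q_k(t+1)=q_k(t)+w_k(t)-r_k(t), \tag{1}
$$
where $\phi_0=w_0$. Cell 1 accepts all arriving traffic and thus contains the entrance queue. Metering rates are *admissible* if
$$
0\le r_k(t)\le\bar r_k,\qquad 0\le q_k(t)\le\bar q_k. \tag{2}
$$
Both upper bounds are finite. An unmetered onramp has $\bar q_k=0$, and a cell without an onramp has $\bar r_k=\bar q_k=0$.

A *demand* is any nonnegative sequence $w$ with finite support in $t\ge0$ and $w_k(t)\le\bar r_k$ for $k\ge1$. There is no bound on $w_0$.

**Assumption 1.** Every cell has a critical content $x_k^c>0$ and a jam content $\bar x_k>x_k^c$. The demand function $d_k$ is nondecreasing and $\bar\beta_k$-Lipschitz, vanishes at zero, and is a positive constant on $[x_k^c,\infty)$. The supply function $s_k$ is nonincreasing and $1$-Lipschitz, is a positive constant on $[0,x_k^c]$, and vanishes on $[\bar x_k,\infty)$.

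Assumption 1 holds throughout. The freeway is *concave* if all $d_k$ and $s_k$ are concave on $[0,\bar x_k]$. With $s_{n+1}=\infty$, define the nominal flows and the capacities
$$
\psi_k(x)=\min\{d_k(x_k),s_{k+1}(x_{k+1})\},\qquad F_k=\min\{d_k(x_k^c),s_{k+1}(0)\}.
$$
The freeway has *capacity drop at most* $\delta\in[0,1)$ if its flows follow any causal rule such that
$$
\min\{\psi_k(x(t)),(1-\delta)F_k\}\le\phi_k(t)\le\psi_k(x(t)). \tag{3}
$$
For $\delta=0$ this is the monotonic CTM. For $\delta>0$ it includes demand functions that fall by a fraction $\delta$ in congestion, with or without hysteresis.

We count time until all cars have left:
$$
N(t)=\sum_k\big(x_k(t)+q_k(t)\big),\qquad \mathrm{TTS}=\sum_{t\ge0}N(t).
$$
The *clairvoyant optimum* $\mathrm{TTS}^*(v)$ for a demand $v$ is the infimum of TTS over admissible metering sequences that keep $x_k\le\bar x_k$ for $k\ge2$.

**Remark 1.** As in [1, 3], every released car merges. We call a freeway *overflow-free* if $x_k\le\bar x_k$ for $k\ge2$ under all demands and admissible rates. An assumption of this kind is implicit in [1] and explicit in [4]. We need it only where stated. Without it, the closed loop is still well defined, but we do not claim that it respects the jam contents.

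**Definition 1.** A controller has *horizon* $H$ if $r(t)$ depends on the demand only through its values up to time $t+H-1$. For $\kappa\ge1$, it is *competitive at margin* $1-1/\kappa$ if there is a constant $K$ such that
$$
\mathrm{TTS}(v/\kappa)\le K\cdot\mathrm{TTS}^*(v)\quad\text{for all demands }v.
$$
The left side is the controller's cost on the demand $v/\kappa$, in expectation if the controller is randomized. We denote by $\mu^*(H)$ the infimum of the margins at which some controller with horizon $H$ is competitive.

## 3 A distributed controller

The controller works with a planning demand $v$ and a factor $\kappa\ge1$ such that the true demand satisfies $w\le v/\kappa$. With an exact forecast one takes $v=\kappa w$. We set $v(t)=0$ for $t<0$.

**Definition 2.** Let $I$ be an interval of cells. A *plan* on $I$ for the demand $v$, over a given time interval, consists of sequences $x,q,r,\phi$ that satisfy (2) and the following conditions for $k\in I$:
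$$
x_k(t+1)\ge x_k(t)+\phi_{k-1}(t)+r_k(t)-\phi_k(t)/\bar\beta_k,\qquad q_k(t+1)\ge q_k(t)+v_k(t)-r_k(t), \tag{4}
$$
$$
\phi_k\le\min\{d_k(x_k),F_k\},\qquad \phi_k\le s_{k+1}(x_{k+1})\ \text{ if }k+1\in I, \tag{5}
$$
$$
x_k\ge0,\qquad x_k\le\bar x_k\ \text{ if }k\ge2. \tag{6}
$$
The mainline inflow to the first cell of $I$ is $v_0$ if $1\in I$, and zero otherwise. The flow out of the last cell of $I$ must be nonnegative. Other flows may be negative. For a plan, $N(t)$ counts the cars in $I$ and on its onramps.

A plan may create fictitious cars and move cars backwards. Lemma 1 shows that these liberties are harmless.

Fix integers $H,L\ge1$. We use the following constants, with $0/0=0$:
$$
\theta=\max_j\sum_{k\ge j}\bar\beta_{(j,k)}\frac{x_k^c}{F_k},\qquad
\ell=\max_k\frac1{F_k}\sum_{j\le k}\bar\beta_{(j+1,k)}F_j,\qquad
F_{\rm in}=\min_k\frac{F_k}{\bar\beta_{(1,k)}},
$$
$$
\tau=\max_k\max\Big\{\frac{\bar q_k}{\bar r_k},\ \frac1{F_k}\sum_{j\le k}\bar\beta_{(j,k)}(\bar x_j+\bar q_j)\Big\},\qquad
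\Sigma=\sum_{k=1}^{\min\{L,n\}}\frac{\bar x_k+\bar q_k+\bar r_k}{\bar\beta_{(1,k-1)}}.
$$
Here $\theta\ge1$ is a mean trip time, $\ell$ is a mean trip length in cells, and $\tau$ is a ratio of storage to capacity. Choose a terminal weight $P\ge\theta$ and put
$$
C=2\Sigma+\theta\max_kF_k,\qquad \Gamma=C\big(1+\ln(1+H/P)\big),\qquad \eta=\frac{\tau+\Gamma/F_{\rm in}}H+\frac\ell L. \tag{7}
$$

For $b=1,\dots,n+L-1$, let $I_b=\{b-L+1,\dots,b\}\cap\{1,\dots,n\}$. Each cell lies in exactly $L$ of these sections. For every starting time $a\ge1-H$, the *local problem* $(a,b)$ minimizes
$$
J=\sum_{t=a}^{a+H-1}\big(N(t)+\theta\phi_b(t)\big)+P\,N(a+H) \tag{8}
$$
over plans on $I_b$ for $v$ during $[a,a+H]$. The term $\theta\phi_b$ is omitted if $b\ge n$.

The initial state is free, except that $x_1(a)\ge\gamma^{a,b}$ is required if $1\in I_b$. We mark a solution, selected by a fixed rule, with the superscript $a,b$. The inherited entrance queues are
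$$
\gamma^{a,b}=0\quad(a\le0),\qquad \gamma^{a+H,b}=\big(x_1^{a,b}(a+H)-\Gamma\big)_+. \tag{9}
$$
A feasible local problem has a solution, because its sublevel sets are compact. On a concave freeway it is convex, and for piecewise-affine diagrams it is a linear program.

Onramp $k$ averages the rates of the $HL$ current plans that contain it, and adds the cars left on the ramp by the expiring plans:
$$
\hat r_k(t)=\frac1{HL}\sum_{b:\,k\in I_b}\Big(\sum_{a=t-H+1}^{t}r_k^{a,b}(t)+q_k^{t-H+1,b}(t+1)\Big),\qquad
r_k(t)=\min\Big\{\frac{\hat r_k(t)}\kappa,\ q_k(t)+w_k(t)\Big\}. \tag{10}
$$
This rule has horizon $H$. Apart from fixed parameters, it uses only the ramp's own queue and arrivals and the forecasts for cells at distance less than $L$. If a local problem is infeasible, the ramps concerned switch permanently to $r_k=w_k$. By Lemma 4, this does not occur when $\mathrm{TTS}^*(v)<\infty$.

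## 4 A-priori performance bounds

We first show that metering alone can do as well as any plan on the whole freeway.

**Lemma 1.** Let the capacity drop be at most $\delta$. Let $(\tilde x,\tilde q,\tilde r,\tilde\phi)$ be a plan on $\{1,\dots,n\}$ for a demand at least $w$, with $\tilde\phi_k\le(1-\delta)F_k$. Suppose that its initial state is at least the state of the freeway. Then the rates $r_k=\min\{\tilde r_k,q_k+w_k\}$ are admissible and give $N(t)\le\tilde N(t)$ throughout the plan.

This is a version of the monotonicity of cumulative flows in [1]. The proof is in the Appendix.

The next lemma says that a plan can be imitated from any state, with a loss that does not grow over time.

**Lemma 2.** Let $I=\{1,\dots,b\}$ with $b\le\min\{L,n\}$. Let $(x',q',r',\phi')$ be a plan on $I$ for a demand $v$, starting at time $u$. Let $(x,q)$ be any state on $I$ within the bounds (2) and (6). Then there is a plan $(x'',q'',r'',\phi'')$ for $v$ that starts from $(x,q)$ and satisfies
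$$
x_1''(t)\le x_1'(t)+\big(x_1-x_1'(u)\big)_++\Sigma\qquad(t>u).
$$

*Proof.* For a vector $\xi\ge0$, put $\pi_k(\xi)=\sum_{j=k+1}^b\xi_j/\bar\beta_{(k+1,j-1)}$. Then $\pi_b=0$ and $\pi_{k-1}=\xi_k+\pi_k/\bar\beta_k$. Hence lowering each flow $\phi_k$, $k\ge1$, by $\pi_k(\xi)$ removes $\xi_k$ cars from every cell $k\ge2$ and adds $\pi_0(\xi)-\xi_1$ cars to cell 1.

For $t>u$, define
$$
p_k(t)=\min_{u<t'\le t}\big(\bar q_k-q'_k(t')\big),\qquad q''=q'+p,\qquad x''_k=x'_k\ \ (k\ge2),\qquad x_1''=x_1'+D,
$$
where $D(t)\ge0$ is chosen below. These states satisfy the bounds, and $q''(u+1)=\bar q$.

In the first step take $r''_k(u)=v_k(u)$ and $\phi''_k(u)=-\pi_k(\xi)$, with $\xi_k=x_k+v_k(u)$. The queues are unchanged and the cells $k\ge2$ are emptied, so (4) holds for them. Since $F_1/\bar\beta_1\le\bar x_1$, we have $x_1'(u+1)\ge x_1'(u)+v_0(u)-\bar x_1$. Thus (4) also holds for cell 1 with
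$$
D(u+1)=\big(x_1-x_1'(u)\big)_++\pi_0(\bar x+\bar r).
$$

For $t>u$ take
$$
r_k''(t)=\min\{\bar r_k,\ r'_k(t)+p_k(t)-p_k(t+1)\}.
$$
If the minimum equals its second argument, the queue inequality follows from that of the given plan. Otherwise $p_k$ has strictly decreased, so $q_k''(t+1)=\bar q_k$. The queue inequality then follows from $r_k''(t)=\bar r_k\ge v_k(t)$.

Finally, with $\xi=r''(t)-r'(t)\ge0$, set $\phi_k''(t)=\phi_k'(t)-\pi_k(\xi)$ and $D(t+1)=D(t)+\pi_0(\xi)$. This preserves (4). It preserves (5) because the flows have not increased and $d_1$ is nondecreasing. The sum of $\xi_k$ over all $t>u$ is at most $p_k(u+1)\le\bar q_k$. So $D(t)\le D(u+1)+\pi_0(\bar q)$, as required. ∎

If an optimal plan fell far behind another plan, it could have improved by switching to that plan earlier. The following inequality quantifies this argument.

**Lemma 3.** Give real numbers $\Delta_0,\dots,\Delta_H$ the weights $1,\dots,1,P$, where $P>0$. Let $M_u$ be the weighted mean of $\Delta_u,\dots,\Delta_H$. Suppose that $A,c\ge0$ and
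$$
M_0\le A+c,\qquad M_{u+1}\le(\Delta_u)_++c\quad(0\le u<H).
$$
Then $\Delta_H\le A+c\big(1+\ln(1+H/P)\big)$.

*Proof.* Let $\Omega_u=P+H-u$. If $M_{u+1}>c$, then $\Delta_u\ge M_{u+1}-c$, and therefore
$$
\Omega_uM_u=\Delta_u+\Omega_{u+1}M_{u+1}\ge\Omega_uM_{u+1}-c.
$$
In all cases, $M_{u+1}\le\max\{c,\ M_u+c/\Omega_u\}$. It follows that $\Delta_H=M_H\le A+c+c\sum_{i=1}^H(P+i)^{-1}$. The sum is at most $\ln(1+H/P)$. ∎

Call a trajectory of (1) and (2) for the demand $v$ a *benchmark* if $0\le\phi_k\le\psi_k(x)$ and (6) hold. We mark benchmarks with a star and extend them by zero to $t<0$. Every trajectory in the definition of $\mathrm{TTS}^*(v)$ is a benchmark.

**Lemma 4.** The restriction of any benchmark to $I_b$ and $[a,a+H]$ is feasible for the local problem $(a,b)$.

*Proof.* The restriction is a plan, since omitting a nonnegative inflow preserves (4). It remains to show that $\gamma^{a,b}\le x_1^*(a)$ when $1\in I_b$. This is clear for $a\le0$. Assume it for $a$, and put
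$$
\Delta_u=x_1^{a,b}(a+u)-x_1^*(a+u).
$$

Every plan on $I_b$ satisfies $x_1\le N\le x_1+\Sigma$. Each flow term in (8) lies between $0$ and $\theta\max_kF_k$, and $P\ge1$. Comparing the optimal plan with the benchmark therefore gives $M_0\le C$.

Now follow the optimal plan up to time $a+u$, and then imitate the benchmark by Lemma 2. The resulting plan is feasible. Its cost minus the optimal cost is at most
$$
\Omega_{u+1}\big((\Delta_u)_++C-M_{u+1}\big).
$$
This quantity must be nonnegative. Lemma 3 with $A=0$ and $c=C$ gives $\Delta_H\le\Gamma$. By (9), $\gamma^{a+H,b}\le x_1^*(a+H)$. ∎

**Theorem 1.** Consider a concave freeway with capacity drop at most $\delta$. Let $\kappa\ge(1+\eta)/(1-\delta)$, with $\eta$ as in (7). For all demands $v$ and $w$ with $\mathrm{TTS}^*(v)<\infty$ and $w\le v/\kappa$, the controller (10) is admissible and
$$
\mathrm{TTS}(w)\le\frac1\kappa\Big(1+\frac PH+\frac\theta L\Big)\mathrm{TTS}^*(v). \tag{11}
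$$

*Proof.* We average the local plans and put the cars that they abandon on a fictitious free-flowing lane. The sum, divided by $\kappa$, will be a plan to which Lemma 1 applies.

*Step 1: averaging.* By Lemma 4, all local problems have solutions. Define
$$
\hat x_k(t)=\frac1{HL}\sum_{b:\,k\in I_b}\ \sum_{a=t-H+1}^tx_k^{a,b}(t).
$$
Define $\hat q_k$ and $\hat\phi_k$ in the same way, and set $\hat\phi_0=v_0$. For $1\le k<n$, the contribution to $\hat\phi_k$ of the section that ends at cell $k$ is
$$
o_k(t)=\frac1{HL}\sum_{a=t-H+1}^t\phi_k^{a,k}(t)\in[0,F_k/L].
$$
Put $o_0=0$. The number of cars abandoned at cell $k$ is
$$
e_k(t)=o_{k-1}(t)+\frac1{HL}\sum_{b:\,k\in I_b}\big(x_k^{t-H+1,b}(t+1)+q_k^{t-H+1,b}(t+1)\big),
$$
where for $k=1$ each terminal content $x_1$ is replaced by $\min\{x_1,\Gamma\}$.

Sum (4) over the current plans. The plans that start at $t+1$ have nonnegative states, and by (9) they take over any entrance queue in excess of $\Gamma$. Hence
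$$
\begin{aligned}
\hat x_k(t+1)&\ge\hat x_k(t)+\hat\phi_{k-1}(t)+\hat r_k(t)-\hat\phi_k(t)/\bar\beta_k-e_k(t),\\
\hat q_k(t+1)&\ge\hat q_k(t)+v_k(t)-\hat r_k(t).
\end{aligned} \tag{12}
$$
Concavity and the nonnegativity of the supply give
$$
\hat\phi_k\le\min\{d_k(\hat x_k),F_k\},\qquad \hat\phi_k-o_k\le s_{k+1}(\hat x_{k+1})\quad(k<n). \tag{13}
$$

*Step 2: the additional lane.* Let $\nu_k=F_k/x_k^c\le\bar\beta_k$. With $z(0)=0$ and $\nu_0z_0=0$, define
$$
z_k(t+1)=(1-\nu_k/\bar\beta_k)z_k(t)+\nu_{k-1}z_{k-1}(t)+e_k(t). \tag{14}
$$
We have $0\le e_k\le\bar e_k$, where
$$
\bar e_1=\frac{\Gamma+\bar q_1}H,\qquad \bar e_k=\frac{\bar x_k+\bar q_k}H+\frac{F_{k-1}}L\quad(k\ge2).
$$
The numbers $G_k=\sum_{j\le k}\bar\beta_{(j,k)}\bar e_j$ satisfy $G_k=\bar\beta_k(G_{k-1}+\bar e_k)$. Induction on $t$ in (14) gives $0\le\nu_kz_k\le G_k$. The definition of $\eta$ gives $G_k+F_k/L\le\eta F_k$. Consequently,
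$$
\nu_kz_k+F_k/L\le\eta F_k,\qquad z_k\le\eta x_k^c. \tag{15}
$$

*Step 3: a plan for the whole freeway.* Set
$$
\tilde x=(\hat x+z)/\kappa,\qquad\tilde q=\hat q/\kappa,\qquad\tilde r=\hat r/\kappa,\qquad\tilde\phi_k=(\hat\phi_k+\nu_kz_k)/\kappa.
$$
By (12) and (14), these satisfy (4) for the demand $v/\kappa$. The bounds (2) and (6) follow from $\kappa\ge1+\eta$, from (15), and from $\hat r_k\le\bar r_k+\bar q_k/H\le(1+\eta)\bar r_k$. Also $\tilde\phi_n\ge0$, and
$$
\tilde\phi_k\le(1+\eta)F_k/\kappa\le(1-\delta)F_k.
$$
The state $\tilde x$ is a convex combination of $\hat x$, $z/\eta$ and $0$, in which the first two have weights $1/\kappa$ and $\eta/\kappa$. On $[0,x_k^c]$ we have $d_k(y)\ge\nu_ky$ and $s_k(y)=s_k(0)$. By concavity, (13) and (15),
$$
\begin{aligned}
\kappa\,d_k(\tilde x_k)&\ge d_k(\hat x_k)+\eta\,d_k(z_k/\eta)\ge\hat\phi_k+\nu_kz_k,\\
\kappa\,s_{k+1}(\tilde x_{k+1})&\ge\hat\phi_k-o_k+\eta F_k\ge\hat\phi_k+\nu_kz_k.
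\end{aligned}
$$
So (5) holds. By Lemma 1, the rates (10) are admissible and
$$
\kappa N(t)\le\sum_k\big(\hat x_k(t)+\hat q_k(t)+z_k(t)\big).
$$

*Step 4: cost.* One car injected into (14) at cell $j$ contributes $\sum_{k\ge j}\bar\beta_{(j,k)}/\nu_k\le\theta$ to $\sum_{t,k}z_k(t)$. Thus $\sum_{t,k}z_k(t)\le\theta\sum_{t,k}e_k(t)$. Since $P\ge\theta$, the flow and terminal terms in (8) cover this amount, and
$$
\kappa\,\mathrm{TTS}(w)\le\frac1{HL}\sum_{a,b}J^{a,b}.
$$
By Lemma 4, each optimal value $J^{a,b}$ is at most the value of (8) on any fixed benchmark. Each term $x_k^*(t)+q_k^*(t)$ occurs in $HL$ running costs and in at most $L$ terminal costs. Each flow $\phi_k^*(t)\le x_k^*(t)$ occurs in at most $H$ flow terms. Summing and taking the infimum over benchmarks proves (11). ∎

**Corollary 1.** Fix a concave freeway with capacity drop at most $\delta$. The implied constants below depend only on the freeway.

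1. For $0<\alpha\le1$ and $H\ge\theta/\alpha$, the controller achieves $\mathrm{TTS}(v/\kappa)\le(1+\alpha+\theta/L)\,\mathrm{TTS}^*(v)$ at a margin of at most $\delta+O(\ln(2/\alpha)/H+1/L)$. In particular, $\mu^*(H)\le\delta+O(1/H)$.
2. It achieves $\mathrm{TTS}(v/\kappa)\le\mathrm{TTS}^*(v)$ at a margin of at most $\delta+O(\ln(1+H)/H+1/L)$.

*Proof.* The margin of $\kappa=(1+\eta)/(1-\delta)$ is at most $\delta+\eta$. For the first claim take $P=\alpha H$, and take $\alpha=1$ and $L=H$ to bound $\mu^*(H)$. For the second take $P=\theta$, and increase $\kappa$ to $1+\theta/H+\theta/L$ if necessary. ∎

**Remark 2.** Suppose that the cell parameters are uniformly bounded, that the capacities and the nonzero $\bar r_k$ are bounded away from zero, and that every stretch of some fixed length contains an offramp taking at least a fixed share of the traffic. Then $\theta,\ell,\tau$ and $1/F_{\rm in}$ are bounded independently of $n$. The constant $\Sigma$ involves only the first $L$ cells, although it may grow exponentially in $L$. The horizon and radius needed for a given margin therefore do not depend on the length of the freeway.

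If one compares only with benchmarks that keep $x_1\le Q$, one may add this constraint to the local problems and set $\Gamma=Q$. Then all $\gamma^{a,b}$ vanish and Lemma 4 is immediate. Both $\Sigma$ and the logarithm disappear from the bounds.

**Remark 3.** On a concave, overflow-free freeway with $\delta=0$, a convex combination of trajectories is a plan. By Lemma 1, $\mathrm{TTS}^*$ is then convex in the demand. If $\kappa_0>1$, $1\le\kappa\le\kappa_0$ and $\kappa_0w$ is a demand, it follows that
$$
\mathrm{TTS}^*(\kappa w)\le\mathrm{TTS}^*(w)+\frac{\kappa-1}{\kappa_0-1}\,\mathrm{TTS}^*(\kappa_0w).
$$
This turns a margin into an ordinary optimality gap.

Lemmas 1–3 also apply to *standard MPC*. At time $t$, this controller minimizes $\sum_{h=0}^HN(t+h)$ over admissible rates for the whole freeway, starting from the current state, and applies the first input. The objective weights the throughput $h$ steps ahead by $H-h$. It thus contains the linear discount that Schwenkel et al. [16] add to economic MPC to obtain good average performance.

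**Theorem 2.** Consider an overflow-free freeway with $\delta=0$, not necessarily concave, and define $\Sigma$ with $L=n$. For any demand, let $N$ belong to standard MPC with an exact forecast. Let $N^*$ belong to any admissible metering sequence for the same demand. Then, for all $t\ge0$,
$$
N(t)\le N^*(t)+\Sigma\Big(H+4+\frac{5+2\ln(H+1)}{H+1}\,t\Big).
$$

*Proof.* All admissible trajectories are plans. Along any of them, the lag $x_1-x_1^*$ differs from $N-N^*$ by at most $\Sigma$, and it changes by at most $\bar x_1+\bar r_1\le\Sigma$ per step. Let $\Delta(t)$ be the lag of the closed loop.

Let $\Delta_0,\dots,\Delta_H$ be the lags predicted at time $t$. By Lemmas 1 and 2, the controller could switch to imitating the starred trajectory at any predicted step. As in Lemma 4, optimality gives $M_{u+1}\le(\Delta_u)_++2\Sigma$, now with $P=1$. Since $M_0$ lies between $\Delta_0=\Delta(t)$ and $M_1$, Lemma 3 gives
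$$
\Delta_H\le\Delta(t)_++2\Sigma\big(1+\ln(H+1)\big).
$$

Let $E(t)$ be the optimal value at time $t$ minus $\sum_{h=0}^HN^*(t+h)$. The old prediction, shifted and extended by any admissible step, is feasible at time $t+1$. Whenever $\Delta(t)\ge0$, this gives
$$
E(t+1)-E(t)\le(\Delta_H+2\Sigma)-(\Delta(t)-\Sigma)\le\Sigma\big(5+2\ln(H+1)\big). \tag{16}
$$
The bounds in the first paragraph also give
$$
\big|E(t)/(H+1)-\Delta(t)\big|\le\Sigma(1+H/2). \tag{17}
$$
Let $t_0\le t$ be the last time with $\Delta(t_0)\le\Sigma$. It exists because $\Delta(0)=0$, and $\Delta$ is nonnegative on $[t_0,t)$. Sum (16) over this interval and apply (17) at both ends. The claim follows from $N(t)-N^*(t)\le\Delta(t)+\Sigma$. ∎

## 5 Limits of prediction

The following bounds hold for all controllers with horizon $H$, including centralized and randomized ones.

### 5.1 Monotonic case

The controller must decide on which of two onramps to store cars before it learns which ramp will need the space. The same dilemma underlies lower bounds for packet switches [17]. Here the bounds on the metering rates keep the controller from revising its decision for an entire horizon.

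**Theorem 3.** For every integer $B\ge210$, there is a concave, overflow-free freeway with $\delta=0$, four cells and two metered onramps of storage $B$, such that
$$
\mu^*(H)\ge\frac{B}{16(H+3B)}\qquad\text{for all }H\ge1.
$$

*Proof.* There are no offramps, and cell 1 has no onramp. Let $d_1(y)=\min\{y,2\}$. For $k=2,3,4$, let
$$
d_k(y)=\min\{y,4\},\qquad s_k(y)=\min\{4,(8-y)_+\}.
$$
Ramps 2 and 3 have $\bar r_k=1$ and $\bar q_k=B$. Ramp 4 is unmetered, with $\bar r_4=2$.

The set $(x_2,x_3,x_4)\le(8,7,6)$ is invariant. Indeed, on this set cell $k$ discharges at least $\min\{x_k,\sigma_k\}$, where $(\sigma_2,\sigma_3,\sigma_4)=(1,2,4)$. Hence $x_k(t+1)\le\bar r_k+\max\{4,8-\sigma_k\}$. In particular, the freeway is overflow-free.

We measure time along free-flow trajectories. *Slot* $i\ge1$ comprises $w_0(i-1)$, the flows $\phi_k(i+k-1)$, and the arrivals and releases of ramp $k$ at time $i+k-2$. The *inflow* of a slot is $\phi_1+r_2+r_3+r_4$ and its *outflow* is $\phi_4$. Total inflow minus total outflow up to slot $i$ equals
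$$
\sum_{k=2}^4\big(x_k(i+k-1)-\phi_k(i+k-1)\big)\in[0,21].
$$
Over any interval of slots, the outflow therefore exceeds the inflow by at most 21.

The demand $v$ consists of $m$ episodes of $T_0=H+3B$ slots. It has $v_0=2$ throughout and the following onramp demands.

| Phase | Slots | $(v_2,v_3,v_4)$ |
|---|---|---|
| I | $B$ | $(1,1,1)$ |
| II | $H$ | $(1,1,0)$ |
| III | $B$ | $(1,0,2)$ or $(0,1,2)$ |
| IV | $B$ | $(0,0,0)$ |

In each episode, an independent fair coin selects the alternative for phase III. Let $j\in\{2,3\}$ be the ramp that has no arrivals in that phase. An episode brings $4T_0$ cars.

The clairvoyant controller closes ramp $j$ in phase I and both metered ramps in phase III. Otherwise it releases at rate 1. Every slot then carries exactly four cars in free flow, so $N^*\le2B+14$ and $\mathrm{TTS}^*(v)=O(m)$.

Now run any controller with horizon $H$ on $v/\kappa$. Let $Q^-$, $Q$ and $Q^+$ be the total onramp queue, in slot time, at the start of an episode, after phase I and after phase IV. Let $q_j$ be the queue of ramp $j$ after phase I.

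The outflow in phase I is at most $4B$, and also at most $5B+Q^--Q+21$. We use the mean of these two bounds. The outflow in phase III is at most $4B$.

In phases II and IV together, cell 1 supplies at most $2(H+B)$ cars. Ramp $j$ releases at most $H+q_j$ minus its final queue. The other metered ramp releases at most $H+B$ minus its final queue. The outflow in these two phases is thus at most $4H+3B+q_j-Q^++42$. Altogether, the outflow of the episode is at most
$$
4T_0-\frac B2+\Big(q_j-\frac Q2\Big)+\Big(\frac{Q^-}2-Q^+\Big)+\frac{105}2.
$$

The coin is beyond the horizon of every decision in phase I, so the first bracket has mean zero. The second brackets have a nonpositive sum over the first $i$ episodes. Since $105/2\le B/4$, we obtain
$$
\mathbb E\,N(iT_0+4)\ge i\Big(\frac B4-4T_0\Big(1-\frac1\kappa\Big)\Big),\qquad 1\le i\le m. \tag{18}
$$
If $1-1/\kappa<B/(16T_0)$, the expected TTS is $\Omega(m^2)$. Some outcome of the coins then gives a ratio of $\Omega(m)$, which is unbounded. ∎

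For $\kappa=1$, inequality (18) shows that every controller falls behind by $\Omega(1/H)$ cars per step. The rate in Theorem 2 is therefore optimal up to the logarithm.

### 5.2 Capacity drop

With a capacity drop, a decision can remain irreversible for arbitrarily long, even when there is spare capacity. In the next construction, congestion at one bottleneck limits the flow and thereby protects a second bottleneck. The controller has only one opportunity to create it.

**Theorem 4.** Let $0\le\mu<\delta\le1/2$. There is a concave three-cell freeway with a hysteretic capacity drop $\delta$ on which no controller with a finite horizon is competitive at any margin $1-1/\kappa\le\mu$. The ratio remains unbounded if $\mathrm{TTS}^*(v)$ is replaced by $\max\{\mathrm{TTS}^*(v),\mathrm{TTS}^*(v/\kappa)\}$.

The last statement shows that the loss is caused by missing information, since a clairvoyant controller does well at both demand levels.

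*Proof.* Choose $0<\varepsilon\le\delta/2$ so small that $F=1+\varepsilon$ and $g=(1-\delta)F$ satisfy $g<1-\mu$. There are no offramps, and cell 1 has no onramp. Let $d_1(y)=\min\{y,1\}$. For $k=2,3$, let
$$
d_k(y)=\min\{y,F\},\qquad s_k(y)=\min\{F,(2F-y)_+\}.
$$
Each of cells 2 and 3 becomes *congested* when $x_k>F$ and stays so until $x_k\le g$. Let $S_k=g$ if cell $k$ is congested, and $S_k=d_k(x_k)$ otherwise. The flows $\phi_k=\min\{S_k,s_{k+1}(x_{k+1})\}$ satisfy (3). Ramp 2 has $\bar r_2=2\varepsilon$ and $\bar q_2=\varepsilon$. Ramp 3 is unmetered, with $\bar r_3=\delta F$.

We use $x_1(t+1)\ge w_0(t)$ and two facts for $k=2,3$.

(a) If $\phi_{k-1}(t)=s_k(x_k(t))$, then $x_k(t+1)\ge F$, because $y+s_k(y)-d_k(y)\ge F$. In every case, $x_k(t+1)\ge S_{k-1}(t)$.

(b) If $x_k(t)>F$ and $S_{k-1}(t)+r_k(t)\ge g$, then $x_k(t+1)>F$. Indeed, either the content does not decrease, or the inflow equals the supply and $x_k(t+1)\ge2F-g$.

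Let $t_1=H+3$ and let $T$ be large. Put $v_0(t)=2$ for $0\le t<t_1$ and $v_2(1)=2\varepsilon$. For $t_1\le t<T$ there are two scenarios:
$$
\text{A: }(v_0,v_3)=(1,0),\qquad\qquad\text{B: }(v_0,v_3)=(g,\delta F).
$$
All other demands vanish. Consider the demand $\lambda v$ for any $\lambda\in[1-\mu,1]$, and note that $\lambda>g>1/2$. We have $x_2(2)=1+r_2(1)$. A controller with horizon $H$ chooses $r_2(1)$ without knowing the scenario.

*Suppose that $r_2(1)>\varepsilon$.* Then $x_2(2)>F$. In scenario A, $S_1\ge\lambda>g$ for $1\le t\le T$. By (b), cell 2 remains congested. It discharges at most $g$ cars per step while at least $\lambda$ arrive, so $\mathrm{TTS}=\Omega(T^2)$.

*Suppose that $r_2(1)\le\varepsilon$.* Since $\bar q_2=\varepsilon$, we have $r_2\le\varepsilon$ at all times. No cell is congested up to time $t_1$, and $x_2(t_1)\ge1$. In scenario B,
$$
x_3(t_1+1)\ge1+\lambda\delta F>F.
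$$
For $1\le t\le T$ we have $S_1\ge\lambda g$. By (a), $S_2+r_3\ge\lambda g+\lambda\delta F=\lambda F>g$ for $t_1\le t<T$. By (b), cell 3 remains congested. It discharges $g$ cars per step while $\lambda F$ arrive, so again $\mathrm{TTS}=\Omega(T^2)$.

One of these two choices has probability at least $1/2$. It remains to show that a clairvoyant controller has cost $O(T)$ in both scenarios, for every $\lambda\in[1-\mu,1]$.

In scenario A, it releases $\varepsilon$ cars at time 1 and the rest at time 2. No cell becomes congested, and $x_1\le2t_1$ at all times.

In scenario B, it releases all $2\lambda\varepsilon>\varepsilon$ cars at time 1. While cell 2 is congested, it discharges $g$, so $x_3\le g+\delta F=F$ and cell 3 stays uncongested. During this period, $x_1+x_2$ does not increase after time $t_1$. Moreover $x_2\le2F-g+2\varepsilon\le2F$, so the jam content is respected.

Suppose that cell 2 first recovers at time $t$. By (a), $x_1(t-1)\le g$, and all these cars left cell 1 in that step. This forces $t-2\ge t_1$. From time $t$ on we therefore have $x_1,x_2\le g$, and cell 3 never becomes congested.

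In both scenarios $N$ is bounded independently of $T$, and the freeway empties within a bounded time after $T$. Thus $\mathrm{TTS}^*(\lambda v)=O(T)$. Taking $\lambda=1$ and $\lambda=1/\kappa$ completes the proof. ∎

## 6 Conclusions

For concave freeways, we have determined the worst-case order of the loss caused by a finite forecast horizon. Without a capacity drop, the required margin is of order $1/H$ and vanishes as the horizon grows. With a drop of size $0<\delta\le1/2$, Corollary 1 and Theorem 4 give
$$
\sup\ \lim_{H\to\infty}\mu^*(H)=\delta,
$$
where the supremum is over concave freeways with capacity drop at most $\delta$. In this sense, tight bounds of the kind asked for in [1] exist for non-monotonic dynamics. They are attained by convex planning within the queue discharge capacity. This is a worst-case statement, and it does not rule out gains from exploiting the higher capacity on a typical day.

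Three questions remain open. We have not shown that the term $1/L$ is necessary. We do not know whether the logarithms in Corollary 1 and Theorem 2 can be removed. Finally, our upper bounds involve the storage of the mainline, whereas the lower bound in Theorem 3 scales with that of the onramps. The constants may therefore be too conservative for choosing a horizon on a particular road.

## Appendix: Proof of Lemma 1

Assume that $q_k(t)\le\tilde q_k(t)$. If $r_k(t)=\tilde r_k(t)$, then (4) gives $0\le q_k(t+1)\le\tilde q_k(t+1)$. Otherwise $q_k(t+1)=0$. By induction, $0\le q\le\tilde q$ and $0\le r\le\tilde r$, so the rates are admissible.

Let $U_k=\sum_{j\le k}\bar\beta_{(j,k)}x_j$ and $U_0=0$, so that $x_k=U_k/\bar\beta_k-U_{k-1}$. Define $\tilde U$ from $\tilde x$ in the same way. Extend $d_k$ and $s_k$ to negative arguments by their values at zero, and put
$$
f_k(U)=\max\Big\{U_k-d_k\big(U_k/\bar\beta_k-U_{k-1}\big),\ \ U_k-(1-\delta)F_k,\ \ U_k-s_{k+1}\big(U_{k+1}/\bar\beta_{k+1}-U_k\big)\Big\}.
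$$
The last term is omitted for $k=n$. Each term is nondecreasing in $U_k$ by the Lipschitz bounds of Assumption 1. It is nondecreasing in $U_{k-1}$ and $U_{k+1}$ by the monotonicity of $d_k$ and $s_{k+1}$.

Let $A_k(t)=\bar\beta_{(1,k)}w_0(t)+\sum_{j\le k}\bar\beta_{(j,k)}r_j(t)$. Summing the cell balances with the weights $\bar\beta_{(j,k)}$ cancels all internal flows except $\phi_k$. Using (3) for the freeway and the flow bounds for the plan, we obtain
$$
U_k(t+1)\le f_k(U(t))+A_k(t),\qquad \tilde U_k(t+1)\ge f_k(\tilde U(t))+A_k(t).
$$
By induction, $U(t)\le\tilde U(t)$. Finally,
$$
\sum_kx_k=\sum_{k<n}\big(1/\bar\beta_k-1\big)U_k+U_n/\bar\beta_n
$$
has nonnegative coefficients. Together with $q\le\tilde q$, this gives $N(t)\le\tilde N(t)$. ∎
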